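\documentclass[a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Slow growth of excess entropy in the approach towards equilibrium -- two reversible Ising dynamics\\ with internal clocks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lindgren and Olbrich showed that the one-dimensional Q2R automaton takes independent spins to the Ising equilibrium while the excess entropy grows linearly in time. We ask how much of this growth is forced by reversibility. We keep the spin rule and the initial spins, but let the updates be scheduled by a second reversible cellular automaton, which is counted as part of the system. In a first family of models, the whole system converges from a fully supported Bernoulli state to the state of maximal entropy at its energy. The excess entropy is of exact order $t^\alpha$, and the family contains arbitrarily small exponents $\alpha>0$. In a second family, the excess entropy stays below any prescribed computable, non-decreasing and unbounded function, up to an additive constant. The spins reach the same equilibrium and the entropy increase is the same, but here the scheduling layer is not in equilibrium: it passes between two Bernoulli states of equal entropy. Thus an entropy increase under reversible dynamics forces the excess entropy to diverge, but imposes no computable rate. In the other direction, the slope in Q2R is the largest possible for a reversible, energy conserving automaton with the same range and entropy gap.
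\end{abstract}

\section{Introduction}

A reversible dynamics never loses information, and still it can take an ordered state to one that looks like equilibrium. In an infinite lattice system the entropy density stays constant, but the limiting state may have a larger one, because order becomes hidden in correlations over ever longer distances. How fast must these distances grow? Does the increase in entropy determine the rate?

Lindgren and Olbrich \cite{LO} answered these questions for the one-dimensional Q2R automaton \cite{Vichniac}, a reversible and energy conserving Ising dynamics. Independent spins with entropy density $h$ approach the Ising equilibrium, with entropy density $h_\text{eq}$. The excess entropy $\eta(t)$, which measures the average length of correlations, increases by exactly $2(h_\text{eq}-h)$ with each sublattice update after the first. In this paper we examine how much of that law survives for other reversible dynamics.

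We keep the spin rule and the initial spins, and change only the schedule of the updates. An external schedule could of course be made as slow as we like. We require that it is produced by a second reversible cellular automaton, the clock layer, which starts from a Bernoulli state and whose correlations are included in $\eta(t)$. A cell has finitely many states, so a clock that runs for a long time must extend over many cells, and its signals create correlations of their own.

Two general bounds are easy to obtain. The excess entropy must diverge when the limit has a larger entropy density, and for a given range and entropy gap no energy conserving automaton has a larger slope than Q2R. Our main results are two constructions showing how little can be added to the first bound.

\begin{itemize}
\item For each power of two $b\ge4$ there is an explicit automaton for which spins and clocks together converge, from a fully supported Bernoulli state, to the state of maximal entropy at the given energy. The excess entropy is of order $t^\alpha$, with $\alpha=1-\log b/\log(2b-1)$ (Proposition~\ref{prop:power}).
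\item For each computable, non-decreasing and unbounded $g$ there is an automaton for which the spins converge to equilibrium and $\eta(t)\le g(t)+C$ at all times (Proposition~\ref{prop:slow}). The clock layer also converges, with unchanged entropy density, but its initial and final states do not have full support.
\end{itemize}

Linear growth of the mutual information between two halves of a system was observed numerically for reversible automata in \cite{Pizzi}, and the same quantity was studied for random permutation circuits in \cite{Bertini}. Our upper bound is a classical version of the speed limit for entanglement in \cite{AH,Casini}, and we use the relative entropy argument of \cite{AH}.

In \cite{NRH} a coarse-grained theory is given for quantum chains in which rare weak links make entanglement grow as a power of time. Our first construction takes the idea of weak links from there, and $\alpha$ is the exponent predicted by that theory. We realise the links in a deterministic, translation invariant automaton. The difficulty is that periodically opening links with unlucky phases may block the chain for ever. We exclude this by a parity argument.

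In \cite{DPST,HS} irreversible automata divide a random configuration into segments that compute, and in \cite{HS} the segments are merged progressively to obtain prescribed limit measures. Our second construction uses this idea of a progressive takeover, but it has to be reversible and to leave almost no correlations behind. Reversible automata whose iterates have sublinear range are constructed in \cite{GS}, and the approach to equilibrium in reversible automata is discussed in \cite{KT}. We know of no earlier example of a reversible automaton that takes a Bernoulli state to a state of larger entropy density with sublinear excess entropy.

The paper is organised as follows. Section~\ref{sec:model} defines the class of models, and section~\ref{sec:bounds} gives the general bounds. The two constructions are analysed in sections~\ref{sec:power} and~\ref{sec:slow}. Section~\ref{sec:discussion} discusses their interpretation and their limitations.

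\section{Clocked Q2R -- a reversible Ising dynamics with an internal schedule}
\label{sec:model}

The spins are $s_x\in\{0,1\}$, $x\in\mathbb Z$, and sums of spins are taken modulo 2. The Ising energy counts the non-zero domain wall variables $d_x=s_{x-1}+s_x$. The Q2R update at $x$ is
\begin{equation}
s_x\mapsto s_x+d_x+d_{x+1}\;. \label{update}
\end{equation}
It exchanges $d_x$ and $d_{x+1}$. We think of all the $d_x$, whatever their value, as labelled \emph{walls} that are moved by the updates. One step $Q$ of ordinary Q2R updates first all even and then all odd spins.

We group the spins into \emph{cells}. Cell $i$ holds $s_{4i},\dots,s_{4i+3}$ and a clock symbol from a finite alphabet. In a \emph{clocked Q2R automaton} the clock symbols evolve by a reversible cellular automaton of their own. Each time step has a fixed number of substeps, each reserved for even or for odd spins, and a local function of the clock symbols selects the spins to be updated. Such an automaton is reversible and conserves the Ising energy on all configurations.

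The initial spins $\xi_x$ are independent of each other and of the clocks, and equal 1 with probability $p$, where $0<p<1/2$. We call their distribution $\mu$. The equilibrium state $\pi$ at the same energy is symmetric under a global spin flip and has independent walls, equal to 1 with probability $q=2p(1-p)$. With $S$ denoting the entropy in natural units, the entropies per spin are
\begin{equation}
h=S[\{p,1-p\}]\;,\qquad h_\text{eq}=S[\{q,1-q\}]\;,\qquad \zeta=h_\text{eq}-h>0\;.
\end{equation}
Convergence of states always means convergence of all finite block distributions as $t\to\infty$.

\begin{lemma}\label{lem:criterion}
Let the updates be chosen independently of the initial spins. Suppose that, as $t\to\infty$,
\begin{itemize}
\item[(i)] for any two fixed positions, the probability that the walls found there were initially neighbours tends to 0;
\item[(ii)] the number of initial spins whose sum is $s_{-1}(t)$ tends to infinity in probability.
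\end{itemize}
Then the conditional distribution of any finite set of spins, given the updates, converges in probability to its distribution under $\pi$.
\end{lemma}

\begin{proof}
It is enough to consider the mean of $(-1)^\Sigma$ for each finite sum $\Sigma$ of spins. Given the updates, $\Sigma$ is a sum of some number $n$ of distinct initial spins, and the mean is $(1-2p)^n$.

If $\Sigma$ has an even number of terms, it is a sum of $r$ walls. By (i), $n=2r$ with probability tending to 1. The mean is then $(1-2q)^r$, as under $\pi$. Otherwise $\Sigma$ is $s_{-1}$ plus a fixed number of walls. By (ii) the mean tends to 0, which is its value under $\pi$.
\end{proof}

In ordinary Q2R the even and odd walls move rigidly in opposite directions, and each spin is a sum of a linearly growing number of initial spins \cite[Proposition~1]{LO}. So $Q^k\xi$ converges in distribution to $\pi$.

\section{General bounds on the excess entropy}
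\label{sec:bounds}

Let $H_m(t)$ be the entropy of $m$ consecutive cells at time $t$, clock symbols included. The entropy per cell, $\bar h=\lim_m H_m(t)/m$, is conserved by a reversible automaton. The sequence $H_m(t)-m\bar h$ is non-decreasing, and the excess entropy is
\begin{equation}
\eta(t)=\sup_m\big(H_m(t)-m\bar h\big)\;. \label{eta}
\end{equation}
It equals the mutual information between the cells $i<0$ and the cells $i\ge0$ \cite{CF}. The next two propositions are not restricted to clocked Q2R.

\begin{proposition}\label{prop:diverge}
If a reversible cellular automaton takes a stationary state to a limit with larger entropy density, then $\eta(t)\to\infty$.
\end{proposition}

\begin{proof}
Let the limit have entropy density $\bar h+\Delta$. Then $\lim_t H_m(t)\ge m(\bar h+\Delta)$, so Eq.~(\ref{eta}) gives $\liminf_t\eta(t)\ge m\Delta$ for every $m$.
\end{proof}

\begin{proposition}\label{prop:speed}
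Consider a reversible cellular automaton that conserves a nearest neighbour energy, and whose inverse rule reads $w+1$ consecutive cells. Let the initial state be stationary, with finite excess entropy and with the same energy density as the Gibbs state $\nu$ at some finite inverse temperature. If $\nu$ has entropy density $\bar h+\Delta$, then
\begin{equation}
\eta(t)\le\eta(0)+w\Delta\,t+C\;,
\end{equation}
where $C$ depends only on $\nu$.
\end{proposition}

\begin{proof}
The state $\nu$ is the unique state of maximal entropy density at its energy, and is therefore invariant. Up to a bounded error, the logarithm of the $\nu$-probability of a block is a linear function of its length and its energy. Hence the relative entropy of the $m$-block distribution at time $t$ with respect to $\nu$ is
\[
D_m(t)=m(\bar h+\Delta)-H_m(t)+O(1)\;.
\]
A block of length $m$ at time 0 is a function of a block of length $m+wt$ at time $t$. Relative entropy cannot increase under a function, so $D_m(0)\le D_{m+wt}(t)$. This reads
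\[
H_{m+wt}(t)-(m+wt)\bar h\le H_m(0)-m\bar h+w\Delta\,t+C\;,
\]
and we let $m\to\infty$.
\end{proof}

For $Q$ acting on cells of two spins we have $w=2$ and $\Delta=2\zeta$. The bound is then $2\zeta$ per sublattice update, which is the slope found in \cite{LO}.

Our other upper bounds come from listing what one half of the system needs to know about the other.

\begin{lemma}\label{lem:key}
Suppose that the initial cells are independent. Let $K$ be a discrete random variable such that each half-line at time $t$ is a function of $K$ and of the same half-line at time 0. Then $\eta(t)\le2H(K)$, where $H(K)$ is the entropy of $K$.
\end{lemma}

\begin{proof}
The initial halves have no mutual information. Adjoining $K$ to one of them raises it by at most $H(K)$. We do this for both, and taking functions cannot raise it further.
\end{proof}

We will use that the position and contents of a random interval of cells containing the origin have entropy at most a constant times its expected length.

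\section{Power-law growth in the approach towards the equilibrium distribution}
\label{sec:power}

\subsection{The counters}

Let $b\ge4$ be a power of two. The clock alphabet consists of the \emph{digits} $0,\dots,b-1$ and the \emph{letters} $c_1,\dots,c_{b-1}$. The initial clock symbols are independent and uniform.

We cut the line wherever a letter is followed by a digit. Each resulting \emph{segment} is a run of digits followed by a run of letters. Its first digit is the \emph{gate} and its first letter the \emph{head}. The segment begins with a word $e\,w\,c_r\,c_1^k$, where $e$ is the gate, $w$ is a word of digits, and $k\ge0$ is maximal. We call this word the \emph{counter}, and $L=|w|+1+k$ its \emph{order}. In each time step the symbols at the head, which we underline, are rewritten as follows:
\begin{align*}
\underline{c_1}\,c_1&\to0\,\underline{c_1}\;,\\
\underline{c_r}&\to\underline{c_{r+1}} &&\text{if $r<b-1$ and the first rule does not apply,}\\
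a\,\underline{c_{b-1}}&\to(a+1)\,\underline{c_1} &&\text{for a digit $a<b-1$,}\\
(b-1)\,\underline{c_{b-1}}&\to\underline{c_2}\,c_1\;.
\end{align*}
When the digit before the head is the gate $e$, the last two rules are replaced by $e\,c_{b-1}\to e\,c_1$, and three exceptions take precedence over all other rules:
\begin{equation}
0\,c_{b-1}\to1\,c_{b-1}\;,\qquad 1\,c_{b-1}\to0\,c_1\;,\qquad 1\,c_{b-2}\to1\,c_1\;. \label{exceptions}
\end{equation}
A cell is \emph{closed} when it is a gate holding 0, and \emph{open} otherwise.

\begin{lemma}\label{lem:counter}
These rules define a reversible cellular automaton. Almost surely each cell is either always open, or is a \emph{slow gate} of some order $L\ge1$, which opens periodically, once in $b^L$ steps. A given cell is a slow gate of order $L$ with probability $\gamma\theta^L$, where $\gamma>0$ is a constant and $\theta=b/(2b-1)$, and its phase is then uniform.
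\end{lemma}

\begin{proof}
The rules preserve the segments and the orders. First ignore the exceptions. Starting from $c_1^L$, the word after the gate runs once through all words $w\,c_r\,c_1^k$ of length $L$, and ends with $c_{b-1}c_1^{L-1}$. This is clear for $L=1$. For larger $L$ it follows by induction, since the first symbol takes the successive values $c_1,0,\dots,b-1,c_2,\dots,c_{b-1}$, with one run of order $L-1$ for each digit. The number of words satisfies $T_L=bT_{L-1}+b-1$, so it is $b^L-1$.

The exceptions (\ref{exceptions}) move one state from the cycle with $e=1$ to the cycle with $e=0$. The latter then has $b^L$ states, of which exactly one is open. All states in the other cycles are open.

The symbols near the head show which rule was used last, so there is a local inverse rule. The two rules are inverse to each other when all segments are finite, and by continuity on all configurations.

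Finally, a slow gate of order $L$ consists of one of $b^L$ words of length $L+1$, preceded by a letter and followed by a symbol other than $c_1$. This gives the probability.
\end{proof}

The uniform clock state is invariant, as it is for every reversible automaton. In this state the segments are independent, and all but the one containing cell 0 have the same distribution.

\subsection{Time evolution of the domain walls}

Only the even walls will be displaced. We call them \emph{particles}, and say that $d_{2z}$ is at \emph{site} $z$. The \emph{link} $z$ exchanges the particles at $z$ and $z+1$, by updating the spins $2z$, $2z+1$, $2z$ in this order. In each time step all open cells $i$ first use the link $2i$, and then the link $2i+1$. This completes the definition of the automaton. Both links of a cell have the same period, which is a power of $b$.

For $k\ge0$, remove all links of period at least $b^k$. The remaining connected sets of sites are the \emph{$k$-boxes}. They are almost surely finite. Since the links come in pairs, each has an odd number of sites.

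\begin{lemma}\label{lem:cycle}
Let $P'\ge b^k$ be a power of $b$. Whatever the phases of the counters, the motion in an isolated $k$-box over $P'$ steps permutes its sites in a single cycle.
\end{lemma}

\begin{proof}
The 0-boxes are single sites. A $(k+1)$-box is a row of $k$-boxes, joined by links that are used exactly once in $b^k$ steps. Use coordinates that follow the isolated motion in each $k$-box. The permutation over $b^k$ steps is then the product of one cycle for each $k$-box and one transposition for each joining link.

Multiplying by a transposition whose two points lie in different cycles merges these cycles. The boxes are joined in a path, so this happens for every transposition, in whatever order they come. The result is a single cycle. Its length is odd and $b$ is a power of two, so its $b^j$-th power is also a single cycle, for every $j$.
\end{proof}

Consider a $k$-box with $N$ sites, bounded on one side by a link of period $P'$. A particle follows the isolated motion for as long as it stays in the box. Looking at the box at the successive uses of this link, and at intervals of $b^k$ steps, we get three consequences of Lemma~\ref{lem:cycle}:
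\begin{itemize}
\item[(a)] No particle stays in the box for more than $NP'$ steps.
\item[(b)] A particle that enters and leaves through this link stays for exactly $NP'$ steps.
\item[(c)] During one stay, the times in a given residue class modulo $b^k$ at which the particle is at a given site differ by multiples of $Nb^k$.
\end{itemize}
Thus no particle is trapped. We also need to know that it is unlikely to be back near its starting point at a given time. Put
\begin{equation}
\alpha=\frac{\log(1/\theta)}{\log(2b-1)}=1-\frac{\log b}{\log(2b-1)}\;. \label{alpha}
\end{equation}

\begin{lemma}\label{lem:escape}
Let $X_t$ be the displacement at time $t$ of the particle starting at a given site. For every $\varepsilon>0$ there is a $\delta>0$ such that
\[
\limsup_{t\to\infty}\Pr\big(|X_t|\le\delta t^\alpha\big)\le\varepsilon\;.
\]
\end{lemma}

\begin{proof}
We may assume that the particle starts in cell 0. For a constant $A\ge1$, choose $k$ and define $P$ and $\ell$ by
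\begin{equation}
A(2b-1)^k\le t<A(2b-1)^{k+1}\;,\qquad P=b^k\;,\qquad \ell=\theta^{-k}\;. \label{scales}
\end{equation}
Then $\ell P=(2b-1)^k$, and $\ell$ is of order $t^\alpha$. We call the slow gates of order at least $k$ \emph{barriers}, and by boxes we mean $k$-boxes. The segment containing cell 0 starts with a barrier with probability tending to 0, and we discard this event. Every other segment starts with a barrier with a probability $\sigma$ proportional to $1/\ell$. The order of a barrier exceeds $k$ by a geometric variable whose distribution does not depend on $k$.

We choose constants $A$, $M$ and $\kappa$, in this order and with $\kappa$ a power of $b$, so that each of the following fails with probability at most $\varepsilon/4$.
\begin{enumerate}
\item The particle leaves its initial box before time $t$. This follows from (a) for large $A$, since the box has mean size $O(\ell)$.
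\item The particle crosses links of barriers at most $M$ times. Each opening of a cell causes four crossings. By translation invariance, the expected number of crossings made by the two particles of a cell is therefore $4t\sum_{L\ge k}\gamma\theta^Lb^{-L}=O(A)$.
\item The nearest $M+1$ barriers on each side have periods at most $\kappa P$.
\end{enumerate}
Fix a site $y$. Let $E_y$ be the event that 1--3 hold, that $y$ lies in the initial box, and that the particle is at $y$ at time $t$. We claim that $\Pr(E_y)=O(1/\ell)$, uniformly in $y$.

The two links of a barrier are used alternately, so a particle entering the site between them leaves it on the other side. On $E_y$ the particle has therefore visited a box beyond some barrier, say on the right. Let $B$ be the rightmost box visited. It lies behind the $r$-th barrier, for some $r\le M$.

Fix $r$, and condition on all segments up to and including that of this barrier. Let $P'$ be its period. The size $N$ of $B$ is determined by the position of the next barrier, so it takes any given value with probability at most $\sigma$. By (b), every stay in $B$ lasts $NP'$ steps. The path outside $B$ is thus determined by $N$.

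Now restrict $N$ to one residue class modulo $\kappa$. Changing $N$ within the class changes the stays in $B$ by multiples of $\kappa P$. By 3, this is a period of every link that the particle meets outside $B$. The path outside $B$ is therefore the same for all these $N$, apart from the delays. In particular, its $i$-th stay in the initial box after the first visit to $B$ begins at a time $t_i+n_iNP'$, where $t_i$ and $n_i\ge1$ do not depend on $N$. Only $i\le M$ matters.

By (a) and (c), this stay contains at most $\kappa+1$ offsets $\tau$ at which the particle is at $y$ and the time is congruent to $t$ modulo $P$. These offsets do not depend on $N$ either. For each of them the equation
\[
t=t_i+n_iNP'+\tau
\]
determines $N$. Altogether at most $\kappa M(\kappa+1)$ values of $N$ are possible. Summing over $r$ and the two sides, we get $\Pr(E_y)\le2M^2\kappa(\kappa+1)\sigma$, as claimed.

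The sites within distance $\delta t^\alpha$ of the starting point all lie in the initial box, except with probability $O(\delta)$. The sum of $\Pr(E_y)$ over these sites is also $O(\delta)$. The Lemma follows by taking $\delta$ small.
\end{proof}

\subsection{Time evolution of the excess entropy}

\begin{proposition}\label{prop:power}
Let $b\ge4$ be a power of two and $0<p<1/2$. Start the automaton of this section from the product of $\mu$ and the uniform clock state. Then the state converges to the product of $\pi$ and the uniform clock state, which is the state of maximal entropy at its energy. With $\alpha$ given by Eq.~(\ref{alpha}), there are constants $0<c<C$ such that, for all large $t$,
\begin{equation}
c\,t^\alpha\le\eta(t)\le C\,t^\alpha\;.
\end{equation}
\end{proposition}

\begin{proof}
\emph{Convergence.} Of two neighbouring walls, one is a particle and the other is never displaced. So Lemma~\ref{lem:escape} gives condition (i) of Lemma~\ref{lem:criterion}.

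Let $a_i$ be the number of particles that at time $t$ have changed side with respect to the left edge of cell $i$. By Eq.~(\ref{update}), $s_{-1}(t)$ is $\xi_{-1}$ plus the values of $a_0$ particles. It is thus a sum of at least $2a_0-1$ initial spins.

Fix $m$ and $n$. With probability tending to 1, all particles starting in the cells $0,\dots,m$ are outside these cells at time $t$. In that case $a_i+a_{i'}\ge2(i'-i)$ for $0\le i<i'\le m$, so at most $n+1$ of $a_0,\dots,a_m$ are $\le n$. Translation invariance gives $\limsup_t\Pr(a_0\le n)\le(n+1)/(m+1)$. As $m$ is arbitrary, condition (ii) holds. The convergence in Lemma~\ref{lem:criterion} is conditional on the clock layer, which remains uniform, so the joint state converges to the product.

\emph{Lower bound.} Take $\delta$ from Lemma~\ref{lem:escape} with $\varepsilon=1/4$, and let $m=\lfloor\delta t^\alpha/2\rfloor$. Given the clock layer, the walls $d_1,\dots,d_{4m-1}$ at time $t$ are the initial walls at some set $J$ of positions. We reveal these in increasing order of $x\in J$. Each wall $\xi_{x-1}+\xi_x$ has conditional entropy at least $h$, since $\xi_x$ is new. If $x-1\notin J$, it is independent of the earlier ones and has entropy $h_\text{eq}$.

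For $0\le z<2m$ we have $2z+1\in J$, while $2z\notin J$ with probability at least $1/2$ for large $t$. Therefore
\[
H_m(t)\ge m\log(2b-1)+(4m-1)h+m\zeta\;.
\]
Since $\bar h=\log(2b-1)+4h$, Eq.~(\ref{eta}) gives $\eta(t)\ge m\zeta-h$.

\emph{Upper bound.} Use Eq.~(\ref{scales}) with $A=1$. Let $i\ge0$ be the first barrier and $i'$ the last cell of its segment. Let $K$ consist of $i$ and $i'$, the contents of the cells $0,\dots,i'$ at times 0 and $t$, and the spins of cell $i$ after each substep in which it is open.

The counters do not interact, and the spins of cell $i$ are constant while it is closed. So $K$ gives the whole history of cell $i$. Given this history, the cells on either side of $i$ evolve from their own initial contents, and Lemma~\ref{lem:key} applies. The mean of $i'$ is $O(\ell)$, and the cell opens at most $t/P+1=O(\ell)$ times. Hence $H(K)=O(t^\alpha)$.
\end{proof}

For $b=4$ there are seven clock symbols and $\alpha=0.287\ldots$, and $\alpha\to0$ as $b\to\infty$. The entropy increase is $\zeta$ per spin for every $b$.

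\section{Arbitrarily slow growth of the excess entropy}
\label{sec:slow}

Let $g:\mathbb N\to\mathbb N$ be computable, non-decreasing and unbounded. Run an algorithm that lists $g(0),g(1),\dots$ for $j$ steps, and let $g_j$ be the last value produced, or 0 if there is none. Put $k_j=\min(j,\lfloor g_j/17\rfloor)$. Then $k_j\to\infty$, $17k_j\le g(j)$, and $k_j$ is computable in space $O(j)$.

We will let rare machines of level $j$ apply $k_j$ steps of Q2R to long stretches of spins. A finite reversible machine cannot stop, and ours eventually undo their work. But before that happens, most of them are erased by a machine of the next level. The erasure is reversible because all clocks show the same time. Each machine starts work at a random moment, so that at any given time few are in the middle of it.

\subsection{Blocks, zones and machines}

Each cell carries two fair coins $\omega_i,\rho_i$, which never change. The coins $\omega$ cut the line into \emph{blocks} $1^n0$, and the last cell of a block is its \emph{home}. For a large even $n_0$, put
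\[
n_j=2^jn_0\;,\qquad N_j=2^{n_j}\;,\qquad R_j=N_j^{3/2}\;,
\]
so that $N_{j+1}=N_j^2$. A block and its home have \emph{level} $j\ge0$ if $n_j\le n<n_{j+1}$, and level $-1$ if $n<n_0$.

The \emph{zone} of a home $x$ of level $j\ge0$ is the shortest interval starting at $x+1$ whose coins $\omega$ contain the word $1^{n_j}$, provided that its length is at most $R_j$. Such a zone is \emph{complete}. Otherwise the zone is \emph{incomplete}, and consists of the $R_j$ cells after $x$. Homes of level $-1$ have no zone.

\begin{lemma}\label{lem:zones}
For large $n_0$ the following hold.
\begin{itemize}
\item[(Z1)] A zone of level $j$ contains no home of level $\ge j$.
\item[(Z2)] A complete zone contains the block and the zone of every home that it contains.
\item[(Z3)] A given cell lies in a complete zone of level $j$ with probability at least $1-3/N_j$.
\end{itemize}
\end{lemma}

\begin{proof}
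A home of level $\ge j$ is preceded by $1^{n_j}$, which gives (Z1). A complete zone starts at the beginning of a block and ends with $1^{n_j}$, where all zones of lower level stop. This gives (Z2).

For (Z3), let $x<0$ be the last home of level $\ge j$. If cell 0 is not in a complete zone of level $j$, then either the $n_j$ coins before it are all 1, or $x$ has level $>j$, or the zone of $x$ is incomplete. The first two events have probability $1/N_j$ each. If only the third occurs, one of the two intervals of length $R_j/2$ next to the origin contains no $1^{n_j}$. This has probability at most $2(1-1/N_j)^{\lfloor R_j/(2n_j)\rfloor}\le1/N_j$.
\end{proof}

For a zone $Z$, let $Q_Z$ be one step of Q2R restricted to the cells of $Z$ other than the first and the last. It reads no spin outside $Z$.

Each cell has a lower and an upper work layer, and each block holds a Turing machine. Its tape is the lower layer of the block, followed by an \emph{arm}, which is the upper layer of an initial part of its zone. The ends of the arm are marked. Initially the layers are blank, the arms are empty, and every home carries a head in a state $q_0$. This is a Bernoulli state $\lambda$ of the clock layer. Let $\lambda'$ be the same state without the heads. Both have entropy $\log4$ per cell. A machine is \emph{erased} when it has no head and the lower layer of its block is blank.

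Machines of level $-1$ never move. For $j\ge0$ and an integer $v\ge5$, chosen in Lemma~\ref{lem:implement}, put
\begin{equation}
V_j=N_j^v\;,\qquad S_j=N_j^3V_j\;,\qquad P_j=4S_{j+1}\;, \label{times}
\end{equation}
and let $V_j=P_j=1$ for $j<0$. These are powers of two. Both $V_{j-1}$ and $P_{j-2}$ divide $V_j$, and $P_{j-1}$ divides $P_j/2$.

A machine of level $j$ works in \emph{ticks} of exactly $V_j$ steps. At the end of a tick its head is at the right end of its tape. Its block then holds only its \emph{clock}, the time modulo $P_j$ in binary, with blanks for zeros.

Let $u<N_j$ be the number written by the first $n_j$ coins $\rho$ of the block. Modulo $P_j$, the machine is \emph{busy} with its first job during the $N_j^2$ ticks starting at time $S_j+uN_j^2V_j$, and with its second job $P_j/2$ steps later. Otherwise it is \emph{idle}: its arm is empty, it only advances its clock, and it ends each tick in state $q_0$. A job has three phases of $R_j$ ticks each, and in unused ticks only the clock changes.

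\begin{enumerate}
\item \emph{Advance.} In tick $a$ the arm is extended to the $a$-th cell of the zone $Z$, if there is one. At the end of that tick, a lower head in state $q_0$ in this cell is \emph{frozen}, i.e., replaced by a passive mark.

\item \emph{Rewriting.} We say that a complete zone $Z$ is in the \emph{standard state} if the machines lying in its complete zones of level $j-1$ are erased, all its other machines are frozen, and those of level below $j-1$ have clock zero.
\begin{itemize}
\item In the first job on a complete zone, the machine assumes the standard state, with each clock of level $j-1$ showing the time of its freezing. It erases all frozen machines by adding the known bit pattern to the lower layer. It then applies $Q_{Z'}^{-k_{j-1}}$ to each complete zone $Z'\subset Z$ of level $j-1$, and finally $Q_Z^{k_j}$. One parity is updated per tick.
\item In the second job on a complete zone, it undoes these updates and writes the standard state, with each clock of level $j-1$ showing the time of its coming release.
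\item On an incomplete zone, either job only changes the frozen clocks of level $j-1$ from the time of freezing to the time of release.
\end{itemize}

\item \emph{Retreat.} At the end of tick $3R_j-a$, a mark in the $a$-th cell of the zone is \emph{released} as a head in state $q_0$. In the next tick the arm gives up this cell.
\end{enumerate}

\subsection{Time evolution of the clock layer}

We first show that these instructions are consistent, and then that a reversible automaton can carry them out. A set of machines is \emph{admissible} if, with each machine, it contains all machines whose homes lie in its zone. A complete zone $Z$ of level $j$ is \emph{cleared} if all its machines are erased and its spins are the initial ones transformed by $Q_Z^{k_j}$.

\begin{lemma}\label{lem:evolution}
Start an admissible set of machines of levels $\le j$ in their initial states, with all other machines erased and with arbitrary spins. Then:
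\begin{itemize}
\item[(i)] Arms never overlap, and every job finds the state that it assumes.
\item[(ii)] Machines and spins are back in their initial state at time $P_j$.
\item[(iii)] If $j\ge0$ and $2S_j\le t\le P_j/2$, the complete zones of the machines of level $j$ in the set are cleared. The machines of lower level outside these zones evolve as if they had been alone from the start.
\end{itemize}
\end{lemma}

\begin{proof}
We use induction on $j$, the case $j<0$ being trivial. The jobs of level $j$ lie in the time intervals $[S_j,2S_j]$ and $P_j/2+[S_j,2S_j]$. For $j\ge1$, both are contained in $[2S_{j-1},P_{j-1}/2]$ modulo $P_{j-1}$. So during these intervals the machines of level $j-1$ are idle, and at time $S_j$ their complete zones are cleared.

During these intervals, consider the machines of level $\le j-2$ that are \emph{running}, i.e., neither frozen nor erased. This set changes only at multiples of $V_j$. It is also admissible. Indeed, a machine of level $j-1$ or $j$ at $x$ stops all machines in an initial part of its zone. By (Z1), a machine of lower level whose zone contains one of these lies to the right of $x$, so it is stopped too.

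Since $P_{j-2}$ divides $V_j$, statement (ii) for $j-2$ applies to each tick. At its end, the running machines are in their initial states and have restored the spins that they act on. The idle machines of level $j-1$ are at the end of a tick as well.

Every head reached by an advancing arm is therefore on its home in state $q_0$ at the right moment, with an empty arm, and is frozen. No other arm is in the way, since arms extend only to the right, and by (Z1) none comes from the left of the advancing machine. For the same reasons the released machines do not meet the retreating arm.

In the rewriting phase of the first job, a complete zone is thus in the standard state, and no other machine acts on it. By (Z2) the job undoes all updates of level $j-1$ in the zone, so it clears the zone. On an incomplete zone a job releases every machine in the state that it would have had anyway. After time $2S_j$, the machines of level $<j$ outside the cleared zones form an admissible set, in the state that they would have reached alone. This gives (iii).

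The second job returns each cleared zone to the state that it would have had without the machines of level $j$. As $P_{j-1}$ divides $P_j$, statement (ii) follows.
\end{proof}

Machines of level $>j$ are idle until time $S_{j+1}$, so the Lemma describes the full system up to that time.

\begin{lemma}\label{lem:implement}
For suitable $v$ and $n_0$, the evolution described above is realised by a clocked Q2R automaton.
\end{lemma}

\begin{proof}
Consider a machine of level $j$ with block $1^n0$ and present tape length $m$, so that $n<m\le2R_j$. In a tick it needs the new clock value, the decision whether to move the arm and to freeze or release, the cells whose spins are to be updated, and the pattern for the lower layer. These are functions of its clock and of the coins under its tape. They are found by counting runs of coins, computing $k_{j-1}$ and $k_j$, and adding, shifting and comparing binary numbers of $O(vn)$ digits, stored on $O(v)$ tracks. This takes work space $O(\log m)$, with a constant independent of $v$ if $n_0\ge v$.

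In the same way, the old clock value and the decision are functions of the state after the tick. For the arm, one compares its length with the tick number and checks whether it ends in $1^{n_j}$. A tick can therefore be built from a fixed sequence of sweeps over the tape and of \emph{evaluations}. An evaluation adds such a function bitwise to a track on which it does not depend. Auxiliary results and the old clock are erased by further evaluations.

We use the theorem of Lange, McKenzie and Tapp \cite{LMT}: a function computable in logarithmic work space is computable by a reversible Turing machine in logarithmic work space, and hence in polynomial time. We simulate this machine on spare tracks, one step per \emph{round}, where a round is a fixed number of sweeps. The simulation runs for exactly $2^{cn}$ rounds, counted in binary, with $c$ large enough for it to halt. After halting it increments a second counter instead. The output is then added to its target and all rounds are undone, as in Bennett's method \cite{Bennett}. The duration of an evaluation is thus a fixed polynomial in $m$ and $2^n$. It is the same for all the functions and, for large $n_0$, does not depend on $v$.

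To pad the tick to $V_j$ steps, the machine computes the missing number of steps and divides it by the length of a round. This again takes logarithmic space. It spends the quotient in empty rounds and the remainder by pausing at that many marks, and then erases these numbers. The evaluations used for this have the same known duration, and are included in the count. Without the padding a tick takes at most $N_j^{c'}$ steps, with $c'$ independent of $v$. We choose $v>c'$, and then $n_0$ large.

Freezing and releasing are the same involution: where the upper head is in a special state, a lower head in state $q_0$ is exchanged with the mark, which is one of the bits of the lower layer. Adding a pattern is also an involution. Blocks of level $-1$ can be recognised locally. By Lemma~\ref{lem:evolution} the tapes are disjoint. So one step of all machines, followed by these involutions, is given by a local rule $f$, and there is a local rule $f'$ with $f'(f(y))=y$ on every configuration $y$ that occurs.

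Identify the alphabet with a cyclic group, and add a second copy of it, initially 0. The automaton
\[
(y,y')\mapsto\big(y'+f(y),\;y-f'(y'+f(y))\big)
\]
is reversible on all configurations, and maps each occurring $(y,0)$ to $(f(y),0)$. This is the clock layer. Spins are updated when an upper head in a designated state passes a flagged cell, which is a local condition.
\end{proof}

\subsection{Approaching the equilibrium of the spins}

\begin{proposition}\label{prop:slow}
Let $g:\mathbb N\to\mathbb N$ be computable, non-decreasing and unbounded. There are a clocked Q2R automaton, a constant $C$, and Bernoulli clock states $\lambda,\lambda'$ of equal entropy, neither of full support, with the following property. For every $0<p<1/2$, the state started from $\mu\otimes\lambda$ converges to $\pi\otimes\lambda'$, and
\begin{equation}
\eta(t)\le g(t)+C\qquad\text{for all }t\;.
\end{equation}
\end{proposition}

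\begin{proof}
Let $j\ge2$ and $2S_{j-1}\le t\le2S_j$. Cut the line behind every home of level $\ge j$, and count the machine of that home as belonging to the piece on its right. We call it the \emph{leader} of the piece. By (Z1), the pieces have not interacted up to time $t$. If the leader is not busy, the proof of Lemma~\ref{lem:evolution} describes its piece completely:
\begin{itemize}
\item The zone of the leader is cleared if it is complete and the leader has done its first job.
\item Outside such a zone, the machines of level $j-1$ are idle and their complete zones are cleared.
\item The machines of level $\le j-2$ outside the cleared zones evolve as if they were alone.
\end{itemize}
For $i\ge0$ let $x_i<0\le x_i'$ be the nearest homes of level $\ge i$, and let $I_i$ be the interval from the beginning of the block of $x_i$ to $x_i'$. Blocks are independent and have level $\ge i$ with probability $1/N_i$, so $\mathbb E|I_i|^2=O(N_i^2)$. Whatever the coins $\omega$, the leader at $x_j$ is busy with probability at most $1/N_j$, since only one value of $u$ makes it so.

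\emph{Convergence.} Fix a finite window of cells around the origin. By (Z3), with probability tending to 1 as $j\to\infty$, all cells within distance $k_j+1$ of the window lie in one complete zone of level $j-1$. Also with probability tending to 1, the window meets no block of level $\ge j-1$ and the leader at $x_j$ is not busy. Both work layers in the window are then blank, and its spins agree with $Q^k\xi$, where $k$ is $k_{j-1}$ or $k_j$. These events and the value of $k$ depend only on the coins. Since $Q^k\xi$ converges in distribution to $\pi$, the state converges to $\pi\otimes\lambda'$.

\emph{Excess entropy.} Let $K$ consist of the following:
\begin{itemize}
\item[(K1)] the position of the block containing cell 0, and the contents of its cells at times 0 and $t$;
\item[(K2)] for each cell within distance $k_j+1$ of cell 0, its initial spins, whether it lies in a cleared zone of level $j$, and whether it lies in a complete zone of level $j-1$;
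\item[(K3)] if the leader at $x_j$ is busy, the position of $I_j$ and its contents at times 0 and $t$;
\item[(K4)] if cell 0 is not in a complete zone of level $j-1$, the same for $I_{j-2}$.
\end{itemize}
We check that each half-line at time $t$ is determined by $K$ and its own initial contents. Outside $I_j$ this follows from (K1), because the pieces do not interact. If the leader at $x_j$ is busy, (K3) supplies the rest.

Otherwise we use the description above. At most one zone of each level contains cell 0. From (K1) and (K2), each half can therefore identify its parts of the cleared zones. It can also compute their spins, since $k_j$ steps of Q2R have a range of $2k_j$ spins. It then knows which of its machines are erased, and the state of an idle machine depends only on $t$ and on its block.

There remain the running machines of level $\le j-2$. If cell 0 lies in a complete zone of level $j-1$, they do not interact across that zone. If not, (K4) gives the state of $I_{j-2}$, and by (Z1) they do not interact across the homes $x_{j-2}$ and $x_{j-2}'$. So Lemma~\ref{lem:key} applies.

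The block containing cell 0 has finite mean length, so (K1) has entropy $O(1)$. Part (K2) has entropy at most $6(2k_j+3)\log2$. Part (K3) has entropy $O(1+\mathbb E|I_j|/N_j)=O(1)$. By (Z3) and the Cauchy--Schwarz inequality, the mean length of the interval recorded in (K4) is at most
\[
\big(\mathbb E|I_{j-2}|^2\cdot3/N_{j-1}\big)^{1/2}=O(1)\;,
\]
because $N_{j-1}=N_{j-2}^2$. Its entropy is therefore $O(1)$ too. Altogether
\[
\eta(t)\le24k_j\log2+C\le g(j)+C\le g(t)+C\;.
\]
At the finitely many times $t<2S_1$ the excess entropy is bounded, by Lemma~\ref{lem:key} and the finite range of the automaton. These times are absorbed in $C$.
\end{proof}

\section{Discussion}
\label{sec:discussion}

Ordinary Q2R and the models of this paper have the same spin rule, the same initial and final spin distributions, and the same entropy increase $h_\text{eq}-h$ per spin. Their excess entropies grow linearly, as a small power, or below a prescribed computable function. The relation between slope and entropy increase found in \cite{LO} is thus not a consequence of reversibility. It is the extreme case of Proposition~\ref{prop:speed}, in which the correlations spread as fast as the range of the rule allows.

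What remains in general is the divergence in Proposition~\ref{prop:diverge}. By Eq.~(\ref{eta}), blocks can have close to their limiting entropy per cell only up to a length of order $\eta(t)$. In our examples this length therefore also grows slowly.

Some restriction on $g$ in Proposition~\ref{prop:slow} is necessary for clock states of the kind used here. For fixed $p$ there are only countably many automata with a clock state that is uniform on a subset of the symbols. For each one that produces the entropy increase, $\eta(t)$ diverges. A diagonal argument then gives an unbounded non-decreasing $g$ such that $\eta(t)-g(t)\to\infty$ for all of them.

Like Q2R, both constructions have many conserved quantities besides the energy, and convergence is proved only for the stated initial states. In the second construction the clock layer does not reach maximal entropy. When the whole system is required to do so, Proposition~\ref{prop:power} excludes every universal power-law lower bound, but we have not determined how far below power laws one can go.

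\end{document}
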